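# Computing the Global Poisson-Binomial Logistic MLE from Many Heterogeneous Precincts in Average-Case Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that finds the global maximum of the Poisson-Binomial logistic likelihood, and of its Normal approximation, in time polynomial in the number of voters and covariates. We assume a well-specified model with bounded logits, in which each precinct is an i.i.d. sample from its own unknown, arbitrary, bounded population. For precincts of comparable size, their number must exceed that size by a factor polynomial in the dimension and the covariate radius, up to a logarithm. The guarantee holds on average over the true coefficient, which may follow any distribution the algorithm can sample. It applies even when the likelihood has exponentially many local maxima. A statistical query lower bound indicates that the linear dependence on precinct size is a cost of efficient computation: the MLE itself needs a number of precincts only nearly linear in the dimension.

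## 1. Introduction

A secret ballot reveals only totals, but most questions about representation concern individuals. Ecological inference tries to close that gap. Classical methods relate precinct totals to precinct averages [10, 13], and later methods use the covariates of individuals [11, 18]. With a full voterfile, a natural model is a logistic regression whose outcomes are observed only through their sum in each precinct [19].

Fishman and Rosenman [9] fit this model to 544 U.S. elections using a Normal approximation to the likelihood. Neither the exact nor the approximate log-likelihood is concave, and their statistical theory concerns the global maximizer. They therefore ask when that maximizer is easy to find. They suggest that enough precincts, with enough variation between them, make the likelihood unimodal outside pathological cases. What has been proved is asymptotic concavity near the truth [9, 19], and recent applications still rely on observed convergence [5].

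We show that with enough precincts the global maximizer can be computed, for most coefficients, whether or not the likelihood is unimodal. Suppose that logits are bounded, and that each of $n$ precincts consists of $m$ independent draws from its own population. There are $d$ covariates, of whitened norm at most $K_0$. Suppose also that the true coefficient is drawn from a distribution we can sample. Then about $K_0^4dm$ precincts suffice to compute both global maximizers in polynomial time (Theorem 1). Exhaustive search, by comparison, is exponential in $d$.

The proof shows that such a voterfile admits precinct weights that make the estimating equation strongly monotone for every election at once. These weights involve population quantities that we do not observe. We learn a substitute by rehearsing on simulated elections, and the resulting estimate locates a convex region in which the likelihood is concave and attains its global maximum.

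We also study how many precincts are needed. About $d$ suffice for the MLE to be accurate (Theorem 6), whereas efficient statistical query algorithms can need the equivalent of nearly $m$ (Theorem 7). If voters sort into precincts at random on the basis of their covariates, the number of precincts needed for the weights to exist depends on $m$ only logarithmically (Theorem 4).

App. A discusses the closest earlier methods and the ideas we take from them. App. B contains the algorithm and all proofs.

## 2. Poisson-Binomial Logistic Regression

Precinct $i\in[n]$ contains $m_i\ge1$ voters with covariates $x_{ij}\in\mathbb R^d$. Let $m=\max_i m_i$ and $N=\sum_i m_i\ge2$. With $\sigma(z)=1/(1+e^{-z})$, the votes $V_{ij}\sim\mathrm{Bern}(\sigma(x_{ij}^\top\beta^*))$ are independent given the covariates and $\beta^*$. We observe $Y_i=\sum_jV_{ij}$. Write

$$\mu_i(\beta)=\sum_j\sigma(x_{ij}^\top\beta),\qquad \varsigma_i(\beta)^2=\sum_j\sigma'(x_{ij}^\top\beta),\qquad \mu=(\mu_1,\dots,\mu_n).$$

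The exact and approximate log-likelihoods are $\ell(\beta)=\sum_i\ell_i(\beta,Y_i)$, where respectively

$$\ell_i(\beta,y)=\log \mathbb P_\beta(Y_i=y)\qquad\text{and}\qquad \ell_i(\beta,y)=-\frac12\log\varsigma_i(\beta)^2-\frac{(y-\mu_i(\beta))^2}{2\varsigma_i(\beta)^2}.\tag{1}$$

Every statement about $\ell$ applies to both.

**Assumption 1 (Realizability and Bounded Logits)** *The votes follow this model with $\beta^*\in\mathcal C$. Here $\mathcal C$ is a known full-dimensional polytope containing $0$, and $|x_{ij}^\top\beta|\le R$ for all voters and all $\beta\in\mathcal C$.*

Constants $C,c>0$ depend only on $R$ and may change between occurrences. In hypotheses, $C$ is sufficiently large. We fix a failure probability $\eta\in(0,1/2)$ and put $L=\log(N/\eta)$.

Unless stated otherwise we use *standard coordinates*, in which $N^{-1}\sum_{ij}x_{ij}x_{ij}^\top=I$, and we let $K=\max_{ij}|x_{ij}|$. Then $d\le K^2\le N$, and $\mathcal C$ lies in the ball of radius $R$.

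**Assumption 2 (Sampled Precincts)** *Precincts are independent. The covariates in precinct $i$ are i.i.d. from an unknown distribution $P_i$, which may be fixed or random. The matrix $\Sigma=N^{-1}\sum_{ij}\mathbb E\,x_{ij}x_{ij}^\top$ is invertible. Almost surely, $x_{ij}^\top\Sigma^{-1}x_{ij}\le K_0^2$ and the bound in Assumption 1 holds for a nonrandom $\mathcal C$.*

The $P_i$ may be discrete, degenerate, identical or entirely different. An intercept is allowed.

We count arithmetic, $\exp$ and $\log$ at unit cost. Singular value decompositions and projections onto $\mathcal C$, or onto its intersection with an ellipsoid, are treated as polynomial-time operations. The exact likelihood and its gradient can be evaluated in polynomial time by recursion [6].

**Theorem 1 (Global Maximum Likelihood)** *Suppose Assumptions 1 and 2 hold and*

$$N^2\ge CK_0^4\,nm^3dL.\tag{2}$$

*For equal precinct sizes this is $n\ge CK_0^4dmL$. Let $\beta^*\sim\nu$, where $\nu$ is any distribution on $\mathcal C$ and may depend on the voterfile. With probability at least $1-2\eta$, $\ell$ has a unique global maximizer on $\mathcal C$, and Algorithm 1 returns it to within $\varepsilon$.*

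*The algorithm uses the voterfile, the totals and independent draws from $\nu$. For fixed $R$, its running time is polynomial in $N$, $d$, the size of the description of $\mathcal C$, $1/\eta$ and $\log(1/\varepsilon)$.*

The probability covers the voterfile, $\beta^*$, the votes and the algorithm's draws. The distribution $\nu$ only guides the search, and the output is the unpenalized MLE.

It is also enough for $\nu$ to dominate the law of $\beta^*$. If that law is at most $D\nu$, replacing $\eta$ by $\eta/D$ restores the guarantee. For example, let $\nu$ mix uniformly over all programs of at most $b$ bits that read the voterfile, stopping each at a given polynomial time and projecting its output onto $\mathcal C$. With $D=2^{b+1}$, one algorithm handles the coefficients produced by any of these programs.

## 3. Optimization via Instruments

With individual votes, logistic regression is easy because $\beta\mapsto\sum_{ij}x_{ij}\sigma(x_{ij}^\top\beta)$ is monotone. We look for a map with the same property that depends only on the expected precinct totals.

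**Definition (Instrument)** *A matrix $W\in\mathbb R^{d\times n}$ is an instrument of strength $a>0$ if $\|W\|_{\rm op}\le1$ and*

$$\big\langle W(\mu(\beta)-\mu(\beta')),\,\beta-\beta'\big\rangle\ge a\sqrt N\,|\beta-\beta'|^2\qquad\text{for all }\beta,\beta'\in\mathcal C.\tag{3}$$

Having an instrument is a property of the voterfile and $\mathcal C$. It involves neither $\beta^*$ nor the votes.

**Theorem 2 (Sampling Creates an Instrument)** *Under Assumptions 1 and 2 and condition (2), with probability at least $1-\eta$ the voterfile has an instrument of strength $\sigma'(R)/6$, and $K^2\le2K_0^2$.*

Up to normalization, its columns are

$$w_i=\bar x_i+\sum_{j}(x_{ij}-\bar x_i),\qquad \bar x_i=\mathbb E_{P_i}x.\tag{4}$$

For every bounded $f$, independence within the precinct gives

$$\mathbb E\Big[w_i\sum_jf(x_{ij})\,\Big|\,P_i\Big]=m_i\,\mathbb E_{P_i}[xf(x)].\tag{5}$$

So the weighted totals reproduce the individual-level estimating equation in expectation.

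We cannot compute (4), because each $P_i$ is seen only once. Substituting the sample mean for $\bar x_i$ makes the sum in (4) vanish. What remains are the weights of Goodman's regression, for which (5) fails. The next result shows that the existence of an instrument is enough.

**Theorem 3 (Rehearsal)** *Fix a voterfile that satisfies Assumption 1 and has an unknown instrument of known strength $a$. Let $\beta^*\sim\nu$. Given independent draws from $\nu$, Algorithm 1 has the following properties with probability at least $1-\eta$.*

*(i) It finds $\tilde\beta$ with $|\tilde\beta-\beta^*|\le (C/a)\sqrt{mdL/N}$.*

*(ii) If also*

$$a^4\min(1,a^2)\,N^2\ge CK^4nm^3dL,\tag{6}$$

*then $\ell$ has a unique global maximizer on $\mathcal C$, and the algorithm returns it to within $\varepsilon$.*

*The running time is polynomial in $1/a$ and the quantities listed in Theorem 1. If an instrument is supplied, no $\nu$ is needed, and both conclusions hold for every fixed $\beta^*\in\mathcal C$.*

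Theorem 1 follows immediately from Theorems 2 and 3.

The algorithm simulates elections on the real voterfile and tries to solve them with its current weights. Since it knows the simulated coefficient, a failed run exhibits a violation of (3). That inequality is linear in $W$, so a perceptron update applies. At most $4dm/a^2$ updates ever occur, for any sequence of simulated elections.

Other sources of variation give stronger instruments. Fix arbitrary voters $x_1,\dots,x_N$ in standard coordinates, and let $n\le N$. Draw independent $\gamma_i\sim\mathcal N(0,I_d)$. Given these, voter $j$ independently joins precinct $i$ with probability

$$q_{ij}=\frac{\exp(U_{ij}+\tau\gamma_i^\top x_j)}{\sum_l\exp(U_{lj}+\tau\gamma_l^\top x_j)}.$$

Here $\tau>0$, and the $U_{ij}$ are arbitrary fixed numbers that can encode geography. Empty precincts are discarded. Let $H=\mathbb E\sum_i\big(N^{-1}\sum_jq_{ij}\big)^2$, so that $1/H$ is an effective number of precincts.

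**Theorem 4 (Sorting Creates a Strong Instrument)** *Suppose Assumption 1 holds, $\mathbb E\sum_iq_{ij}^2\le1/2$ for every $j$, and*

$$1/H\ge C\eta^{-2}(KdL)^2(K+1/\tau)^2.$$

*With probability at least $1-\eta$, there is an instrument of strength $a=\sigma'(R)\,\tau\sqrt{N/n}/12$.*

The simulations in [9] use this mechanism with $U=0$. In that case $H$ and $\mathbb E\sum_iq_{ij}^2$ are both at most $e^{2\tau^2K^2}/n$.

Suppose the largest precinct has size $O(N/n)$. Theorem 3(i) then gives error $O(\tau^{-1}\sqrt{dL/N})$, which has the same dependence on $N$, up to a logarithm, as observing every ballot. If also $a\ge1$, condition (6) reduces to $N\gtrsim K^4dL/\tau^4$. The algorithm uses $\tau$ to set $a$, but does not need $U$ or the $\gamma_i$.

## 4. Local Maxima and the Number of Precincts

Theorem 1 cannot be explained by unimodality.

**Proposition 5 (Local Maxima Persist)** *For every $d$ and every $m$ above an absolute constant, there is a model with precincts of size $m$ that satisfies Assumptions 1 and 2 with $R=4$, $K_0^2\le4d$ and $\mathcal C=[-2,2]^d$, and has the following property. For each $\beta^*\in\{\pm1\}^d$, with probability tending to one as $n\to\infty$ through multiples of $d$, $\ell$ has at least $3^d$ local maxima, and gradient flow from zero stays in $(-\frac12,\frac12)^d$.*

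Nor is the factor $m$ in Theorem 1 a statistical requirement.

**Theorem 6 (Accuracy of the MLE)** *Under Assumptions 1 and 2, fix $\beta^*\in\mathcal C$. For any $n$, with probability at least $1-\eta$, every global maximizer $\hat\beta$ of $\ell$ on $\mathcal C$ satisfies*

$$(\hat\beta-\beta^*)^\top\Sigma(\hat\beta-\beta^*)\le C\,\frac{md}{N}\log\frac{NK_0}{\eta}.$$

To study computation we use statistical queries [8]. A query is a $[0,1]$-valued function $\phi$ of one precinct's covariates and total. If $p=\mathbb E\phi$, the oracle $\mathrm{VSTAT}(t)$ may return any number within $\max\{1/t,\sqrt{p(1-p)/t}\}$ of $p$. This models averaging over $t$ precincts.

**Theorem 7 (Statistical Query Lower Bound)** *Fix $\alpha\in(0,1)$ and $A>0$, and let $d=\lceil m^\alpha\rceil$. For large $m$ there is a model with precincts of size $m$ that satisfies Assumptions 1 and 2 with $R=1$, $K_0^2=d$ and $\mathcal C=[-1,1]^d$. The $P_i$ are i.i.d. and independent of $\beta^*$, which is uniform on $\{\pm1\}^d$. For a suitable $\mathrm{VSTAT}(m^{1-\alpha})$ oracle, any algorithm making at most $m^A$ queries comes within $|\beta^*|/2$ of $\beta^*$ with probability $o(1)$.*

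On these instances the MLE reaches that accuracy with $m^{\alpha+o(1)}$ precincts, and Algorithm 1 reaches it with $m^{1+3\alpha+o(1)}$. Since $\alpha$ is arbitrary, the exponent of $m$ in Theorem 1 matches the lower bound. The lower bound concerns a restricted model of computation, so it is evidence of hardness rather than a bound on all algorithms.

## 5. Conclusion

With bounded logits and enough sampled precincts, the Poisson-Binomial logistic MLE can be computed in polynomial time on average, however heterogeneous the precincts are. The property that makes this possible is the existence of an instrument, which can hold even when the likelihood is highly multimodal.

We do not prove a polynomial bound for a worst-case $\beta^*$ unless an instrument is supplied. Our constants grow exponentially in $R$, and condition (2) asks for more precincts than a single state has. Finally, the results take the model as correct and do not address contextual confounding [14].

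## Appendix A. Comparison Against Other Methods

**Learning from label proportions.** The debiasing methods of [1, 3, 4] give strong guarantees when all bags are drawn from one common distribution. Identity (5) is their centering identity, applied separately in each precinct. In their setting the center can be estimated by pooling bags, which Assumption 2 does not permit.

The mean map [18] assumes that covariates are independent of the bag given the label, and [16] relaxes that restriction. The algorithm of [2] learns halfspaces with Gaussian covariates. None of these results computes the global maximizer of (1).

**Learned update directions.** Learning a linear update map from solved instances is the idea of supervised descent [23] and discriminative optimization [22]. The latter is the closest predecessor of Theorem 3(i). It proves convergence of the training error, assuming that some linear map makes the features strongly monotone at the solution. We prove that such a map exists for ecological regression, obtain a polynomial bound for new noisy instances, and pass from there to the global MLE.

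Our training argument combines the perceptron bound [15] with training on the learner's own trajectories [20]. Monotone operators are used to fit generalized linear models in [12].

## Appendix B. Methods

We use standard facts about nets and about sub-Gaussian and sub-exponential variables [21], and write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

### B.1. Gradients and Hessians

The following lemma contains everything we need about the two likelihoods. It holds in any coordinates, with $K$ an upper bound on $|x_{ij}|$.

**Lemma 8** *Let $\beta,\beta'\in\mathcal C$ and $\Delta_i=\mu_i(\beta)-\mu_i(\beta')$.*

*(a) For $k=1,2,3$ and all admissible integers $y$,*

$$\|\nabla^k\ell_i(\beta,y+1)-\nabla^k\ell_i(\beta,y)\|\le CK^k,\qquad \|\nabla^k\ell_i(\beta,y)\|\le Cm_iK^k.$$

*(b) $-\mathbb E_\beta\nabla^2\ell_i(\beta,Y_i)\succeq(4/m_i)\nabla\mu_i(\beta)\nabla\mu_i(\beta)^\top$.*

*(c) For some $\theta\in(0,1)$ depending only on $R$,*

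$$\mathbb E_{\beta'}\exp\{\theta(\ell_i(\beta,Y_i)-\ell_i(\beta',Y_i))\}\le\exp(-c\Delta_i^2/m_i).$$

*(d) For every 1-Lipschitz $f$ on $\{0,\dots,m_i\}$,*

$$|\mathbb E_\beta f(Y_i)-\mathbb E_{\beta'}f(Y_i)|\le|\Delta_i|+C\Big(\sum_j\big(x_{ij}^\top(\beta-\beta')\big)^2\Big)^{1/2}.$$

**Proof** (a) Put $z_j=\exp(x_{ij}^\top\beta)$, and let $e_y$ be the elementary symmetric polynomial of degree $y$. The exact log-likelihood is $\log e_y(z)-\sum_j\log(1+z_j)$. Its increment in $y$ is $\log r_y(z)$, where $r_y=e_{y+1}/e_y$.

We use a form of the classical half-plane property [7]: if every $z_j$ has positive real part, then $r_y(z)$ is defined and has positive real part. This is clear for $r_0=\sum_jz_j$. For $y\ge1$, let $z_{-j}$ omit the $j$th entry. The identities

$$(y+1)e_{y+1}(z)=\sum_jz_je_y(z_{-j}),\qquad e_y(z)=e_y(z_{-j})+z_je_{y-1}(z_{-j})$$

give

$$(y+1)\,r_y(z)=\sum_j\Big(\frac1{z_j}+\frac1{r_{y-1}(z_{-j})}\Big)^{-1}.$$

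The open right half-plane is closed under sums and reciprocals, so the claim follows by induction on $y$.

For a unit vector $u$, replace $\beta$ by $\beta+tu$ with $t$ complex and $|t|<\pi/(2K)$. All $z_j$ then have positive real part. Hence $\log r_y$ is analytic on this disc, with imaginary part bounded by $\pi/2$. The Borel–Carathéodory inequality bounds its $k$th derivative at zero by $CK^k$. Polarization gives the first bound.

For the approximate likelihood, the increment is $-(2(y-\mu_i)+1)/(2\varsigma_i^2)$. We have $\varsigma_i^2\ge\sigma'(R)m_i$, and the $k$th derivatives of $\mu_i$ and $\varsigma_i^2$ are at most $Cm_iK^k$. The quotient rule gives the first bound.

For both likelihoods, the second bound holds at $y=0$ by direct differentiation. It follows for other $y$ by summing increments.

(b) For the exact likelihood, the left side is the Fisher information. By the Cramér–Rao inequality it dominates $\nabla\mu_i\nabla\mu_i^\top/\varsigma_i^2$. For the approximate likelihood, it equals

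$$\frac{\nabla\mu_i\nabla\mu_i^\top}{\varsigma_i^2}+\frac{\nabla\varsigma_i^2(\nabla\varsigma_i^2)^\top}{2\varsigma_i^4}.$$

In both cases, use $\varsigma_i^2\le m_i/4$.

(c) For the exact likelihood take $\theta=1/2$. By Cauchy–Schwarz and Hoeffding's lemma,

$$\sum_y\sqrt{\mathbb P_\beta(y)\mathbb P_{\beta'}(y)}\le\big(\mathbb E_\beta e^{-tY_i}\,\mathbb E_{\beta'}e^{tY_i}\big)^{1/2}\le e^{-t\Delta_i/2+t^2m_i/8}.$$

Choose $t=2\Delta_i/m_i$.

For the approximate likelihood, put $v=\varsigma_i(\beta)^2$, $v'=\varsigma_i(\beta')^2$, $q=v'/v\in[c,C]$ and $\xi=Y_i-\mu_i(\beta')$. Then

$$\ell_i(\beta',Y_i)-\ell_i(\beta,Y_i)=\frac{q-1-\log q}2+\frac{\Delta_i^2}{2v}+\frac{q-1}2\Big(\frac{\xi^2}{v'}-1\Big)-\frac{\xi\Delta_i}v.$$

The first two terms sum to at least $cD$, where $D=(q-1)^2+\Delta_i^2/m_i$. Under $\beta'$, the variable $\xi/\sqrt{m_i}$ is centered and sub-Gaussian, and $\xi^2/v'-1$ is centered and sub-exponential, each with norm at most $C$. For small $\theta$, Cauchy–Schwarz bounds the expectation in (c) by $\exp(-c\theta D+C\theta^2D)$. A sufficiently small $\theta$ gives the claim.

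(d) Extend $f$ to a 1-Lipschitz function on $\mathbb Z$, and let $g(y)=f(y+1)-f(y)$. Interpolate linearly from the vote probabilities $p'_j$ under $\beta'$ to the probabilities $p_j$ under $\beta$. Along this path,

$$\frac d{dt}\mathbb Ef(Y_i)=\sum_j(p_j-p_j')\,\mathbb Eg(Y_i-V_{ij}).$$

The law of $Y_i-V_{ij}$ is Poisson-Binomial and therefore unimodal. Each vote has a characteristic function of modulus at most $e^{-c\omega^2}$ on $[-\pi,\pi]$. Fourier inversion thus bounds the largest atom of this law by $C/\sqrt{m_i}$. By unimodality, shifting the law by one changes it by at most $C/\sqrt{m_i}$ in $\ell_1$.

It follows that $|\mathbb Eg(Y_i-V_{ij})-\mathbb Eg(Y_i)|\le C/\sqrt{m_i}$. The derivative above is therefore at most $|\Delta_i|+Cm_i^{-1/2}\sum_j|p_j-p'_j|$ in absolute value. Cauchy–Schwarz finishes the proof. ■

We also use the following union bound. Let $\mathcal T=\mathcal C\times S^{d-1}$.

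**Lemma 9** *Suppose $d\le N$ and $\mathcal C$ lies in the ball of radius $R$. Let $(Z(t))_{t\in\mathcal T}$ satisfy $\|Z(t)\|_{\psi_2}\le v(t)$, where $Z$ and $v$ are $CN^{10}$-Lipschitz. With probability at least $1-\eta/20$,*

$$|Z(t)|\le C\sqrt{dL}\,v(t)+1\qquad\text{for all }t\in\mathcal T.$$

**Proof** A net of mesh $c/(N^{10}\sqrt{dL})$ has at most $e^{CdL}$ points. Apply the sub-Gaussian tail bound at each point, and extend by the Lipschitz bounds. ■

### B.2. Existence of Instruments

**Proof of Theorem 2** Begin in coordinates with $\Sigma=I$. Then $|x_{ij}|\le K_0$, the set $\mathcal C$ lies in the ball of radius $R$, and (2) gives $d\le K_0^2\le N$. With $w_i$ as in (4), define on $\mathcal T$

$$Z_1=\sum_i\langle w_i,u\rangle\sum_j\sigma'(x_{ij}^\top\beta)\langle x_{ij},u\rangle,\qquad Z_2=\sum_i\langle w_i,u\rangle^2,\qquad Z_3=\sum_{ij}\langle x_{ij},u\rangle^2.$$

Identity (5) gives $\mathbb EZ_1\ge\sigma'(R)N$, and clearly $\mathbb EZ_3=N$. Also $\mathbb EZ_2\le N$, because

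$$\mathbb E[\langle w_i,u\rangle^2\mid P_i]=\langle\bar x_i,u\rangle^2+m_i\operatorname{Var}_{P_i}\langle x,u\rangle\le m_i\,\mathbb E_{P_i}\langle x,u\rangle^2.$$

By Hoeffding's inequality, applied given $P_i$, we have $\|\langle w_i,u\rangle\|_{\psi_2}\le CK_0\sqrt m$. The contribution of precinct $i$ to $Z_1$ or $Z_2$ is this variable times one bounded by $2K_0m$. Its contribution to $Z_3$ is bounded by $K_0^2m$. Since precincts are independent,

$$\|Z_r-\mathbb EZ_r\|_{\psi_2}\le CK_0^2\sqrt{nm^3},\qquad r=1,2,3.$$

Lemma 9 and (2) now give, with probability at least $1-\eta$ and uniformly on $\mathcal T$,

$$Z_1\ge\sigma'(R)N/2,\qquad Z_2\le3N/2,\qquad N/2\le Z_3\le3N/2.$$

Let $W_0=(w_1,\dots,w_n)$ and $\delta=\beta-\beta'$. Integrating $Z_1$ along the segment from $\beta'$ to $\beta$ gives

$$\langle W_0(\mu(\beta)-\mu(\beta')),\delta\rangle\ge\sigma'(R)N|\delta|^2/2.$$

The empirical second moment matrix $\hat\Sigma$ has eigenvalues in $[1/2,3/2]$. Passing to standard coordinates replaces $x$ by $\hat\Sigma^{-1/2}x$ and $\delta$ by $\hat\Sigma^{1/2}\delta$, so $K^2\le2K_0^2$. The matrix $W=\hat\Sigma^{-1/2}W_0/\sqrt{3N}$ has norm at most one. It satisfies (3) with $a=\sigma'(R)/(3\sqrt3)\ge\sigma'(R)/6$. ■

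**Proof of Theorem 4** Let $\Gamma=(\gamma_1,\dots,\gamma_n)$, and let $g_j$ be the precinct of voter $j$. On $\mathcal T$ define

$$c_j=\sigma'(x_j^\top\beta)\langle x_j,u\rangle,\qquad Z=\frac1N\sum_jc_j\langle\gamma_{g_j},u\rangle,\qquad \bar Z=\mathbb E[Z\mid\Gamma].$$

Gaussian integration by parts gives $\mathbb E\sum_i\gamma_iq_{ij}=\tau x_j\big(1-\mathbb E\sum_iq_{ij}^2\big)$. Hence $\mathbb EZ\ge\tau\sigma'(R)/2$.

Put $G=\max_i|\gamma_i|$, so that $\mathbb EG^2\le CdL$. The process $Z$ is $CGK^2$-Lipschitz on $\mathcal T$. Take a net of mesh $N^{-2}$, with at most $e^{CdL}$ points. By Hoeffding's inequality given $\Gamma$,

$$\mathbb E\max_{\rm net}|Z-\bar Z|\le CKdL/\sqrt N.$$

Next, with $\bar q_i=N^{-1}\sum_jq_{ij}$,

$$\nabla_{\gamma_i}\bar Z=\frac1N\sum_jc_jq_{ij}\Big[u+\tau x_j\Big\langle\gamma_i-\sum_lq_{lj}\gamma_l,\,u\Big\rangle\Big],\qquad|\nabla_{\gamma_i}\bar Z|\le K(1+2\tau GK)\,\bar q_i.$$

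Pisier's inequality [17] states that, for a smooth map $F$ into a normed space and an independent copy $\Gamma'$ of $\Gamma$,

$$\mathbb E\|F(\Gamma)-\mathbb EF(\Gamma)\|\le\frac\pi2\,\mathbb E\|DF(\Gamma)\Gamma'\|.$$

Apply it with the maximum norm over the net. The Gaussian maximal inequality given $\Gamma$, followed by Cauchy–Schwarz, yields

$$\mathbb E\max_{\rm net}|\bar Z-\mathbb EZ|\le CK\sqrt{dL}\,\big(1+\tau K\sqrt{dL}\big)\sqrt H.$$

Since $H\ge1/n\ge1/N$, these two bounds and the discretization error give

$$\mathbb E\sup_{\mathcal T}|Z-\mathbb EZ|\le CKdL(1+\tau K)\sqrt H\le\eta\tau\sigma'(R)/8.$$

By Markov's inequality, $\inf_{\mathcal T}Z\ge\tau\sigma'(R)/4$ with probability at least $1-\eta/2$. Since $n\ge1/H\ge CdL$, we also have $\|\Gamma\|_{\rm op}\le3\sqrt n$ with probability at least $1-\eta/2$. Integrating $Z$ along segments shows that $\Gamma/(3\sqrt n)$ is the required instrument. ■

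For the remark about $U=0$, let $z_i=\tau\gamma_i^\top x_j$ and let $\bar z$ be their average. Jensen's inequality gives $q_{ij}\le e^{z_i-\bar z}/n$, so $\mathbb Eq_{ij}^2\le e^{2\tau^2K^2}/n^2$. By convexity, $H\le\max_j\mathbb E\sum_iq_{ij}^2$.

### B.3. Optimization

Let $J(\beta)\in\mathbb R^{n\times d}$ be the Jacobian of $\mu$. Set

$$s=a\sqrt N,\qquad\Lambda=\sqrt{mN},\qquad\rho=\sqrt{mdL},\qquad h=\frac s{2\Lambda^2},$$

$$T=\Big\lceil\frac{8m}{a^2}\log(1+Rs)\Big\rceil,\qquad M=\Big\lceil\frac{8dm}{a^2\eta}\Big\rceil.$$

If an instrument of strength $a$ exists, then (3) and Cauchy–Schwarz give, throughout $\mathcal C$,

$$s|\beta-\beta'|\le|\mu(\beta)-\mu(\beta')|\le\Lambda|\beta-\beta'|,\qquad|J(\beta)u|\ge s|u|.\tag{7}$$

**Algorithm 1** The subroutine $\mathrm{Solve}(W,Y)$ starts at $\beta_0=0$ and computes

$$\beta_{t+1}=\mathrm{Proj}_{\mathcal C}\big(\beta_t+hW(Y-\mu(\beta_t))\big),\qquad0\le t<T.$$

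For an election generated by $\beta^\circ$, write $\delta_t=\beta_t-\beta^\circ$ and $\Delta_t=\mu(\beta_t)-\mu(\beta^\circ)$. Call the run *clean* if $\langle W\Delta_t,\delta_t\rangle\ge\frac s2|\delta_t|^2$ for all $t<T$.

1. **Rehearse.** Set $W_1=0$. For $r=1,\dots,M$, draw $\beta^\circ\sim\nu$, simulate its totals $Y^\circ$ on the voterfile, and run $\mathrm{Solve}(W_r,Y^\circ)$. If the run is clean, set $W_{r+1}=W_r$. Otherwise choose a violating $t$, form $W_r+h\,\delta_t\Delta_t^\top/|\delta_t|^2$, and clip its singular values at one to obtain $W_{r+1}$.

2. **Solve.** Choose $W$ uniformly from $W_1,\dots,W_M$. Let $\tilde\beta$ be the last iterate of $\mathrm{Solve}(W,Y)$ on the real totals.

3. **Maximize.** With $\tilde J=J(\tilde\beta)$, take the Gauss–Newton step
$$\beta^+=\tilde\beta+(\tilde J^\top\tilde J)^{-1}\tilde J^\top(Y-\mu(\tilde\beta)).$$
Maximize $\ell$ by projected gradient ascent over
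$$\mathcal E=\{\beta\in\mathcal C:|\tilde J(\beta-\beta^+)|\le C_2\rho\},$$
where the constant $C_2$ is specified below. If $\mathcal E$ is empty, report failure.

**Proof of Theorem 3(i)** *The number of updates.* Let $W^\star$ be an instrument. At an update, $G=\delta_t\Delta_t^\top/|\delta_t|^2$ satisfies

$$\|G\|_F\le\Lambda,\qquad\langle W^\star,G\rangle\ge s,\qquad\langle W_r,G\rangle<s/2.$$

Clipping singular values is Frobenius projection onto a convex set containing $W^\star$. Each update therefore reduces $\|W_r-W^\star\|_F^2$ by at least $hs-h^2\Lambda^2=a^2/(4m)$. The initial value is at most $d$, so there are at most $4dm/a^2$ updates.

*The real run is likely to be clean.* The $r$th simulated election is independent of $W_r$ and has the same law as the real election. The probability that the real run is not clean thus equals the expected number of updates divided by $M$. This is at most $\eta/2$. If an instrument is supplied and used as $W$, every run is clean.

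*Clean runs converge.* Let $e=Y-\mu(\beta^*)$. In a clean run,

$$|\delta_t-hW\Delta_t|^2\le(1-hs+h^2\Lambda^2)|\delta_t|^2=(1-hs/2)|\delta_t|^2.$$

Projection onto $\mathcal C$ is nonexpansive, so

$$|\delta_{t+1}|\le(1-hs/4)|\delta_t|+h|We|.$$

By the choice of $T$, this gives $|\tilde\beta-\beta^*|\le(1+4|We|)/s$.

The matrix $W$ is independent of the real election. Given $W$ and $\beta^*$, Hoeffding's inequality gives $\|\langle We,u\rangle\|_{\psi_2}\le C\sqrt m$ for each unit vector $u$. A $1/2$-net of the sphere then gives $|We|\le C\rho$ with probability at least $1-\eta/20$. Hence $|\tilde\beta-\beta^*|\le C\rho/s$, which is (i). ■

**Proof of Theorem 3(ii)** Write $\Delta(\beta)=\mu(\beta)-\mu(\beta^*)$. Condition (6) says that

$$s^2\min(1,a)\ge C_0K^2\sqrt n\,m\rho,\tag{8}$$

where we choose the large constant $C_0$ last. In particular, $s\ge1$. Given $\beta^*$, each of the next three statements fails with probability at most $\eta/20$.

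*Every global maximizer $\hat\beta$ has $|\Delta(\hat\beta)|\le C\rho$.* For fixed $\beta$, Lemma 8(c) and Markov's inequality give

$$\mathbb P\big(\ell(\beta)\ge\ell(\beta^*)-1\big)\le\exp\big(1-c|\Delta(\beta)|^2/m\big).$$

Take a union bound over a net of $\mathcal C$ of mesh $cN^{-2}$. By Lemma 8(a) and (7), moving $\hat\beta$ to the net changes $\ell$ and $\mu$ by at most one.

*For every $\beta\in\mathcal C$, the projection of $e$ onto the range of $J(\beta)$ has norm at most $C\rho$.* Apply Lemma 9 to $Z=\langle J(\beta)u,e\rangle$ with $v=C\sqrt m\,|J(\beta)u|$. Then divide by $|J(\beta)u|\ge1$ and maximize over $u$.

*For every $\beta\in\mathcal C$, $\|\nabla^2\ell(\beta)-\mathbb E_{\beta^*}\nabla^2\ell(\beta)\|\le CK^2\sqrt{NdL}$.* By Lemma 8(a), changing one vote changes $u^\top\nabla^2\ell(\beta)u$ by at most $CK^2$. Apply the bounded differences inequality and Lemma 9.

Work on these events and those in part (i). Their total failure probability is less than $\eta$.

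*Curvature.* Apply Lemma 8(d) to the $CK^2$-Lipschitz functions $y\mapsto u^\top\nabla^2\ell_i(\beta,y)u$. Summing over precincts and using Cauchy–Schwarz,

$$\|\mathbb E_{\beta^*}\nabla^2\ell(\beta)-\mathbb E_\beta\nabla^2\ell(\beta)\|\le CK^2\sqrt n\,\big(|\Delta(\beta)|+\sqrt N|\beta-\beta^*|\big).$$

We have $\sqrt N|\beta-\beta^*|\le|\Delta(\beta)|/a$ and $\sqrt{NdL}\le\sqrt n\rho$. Lemma 8(b) and (7) therefore imply

$$-\nabla^2\ell(\beta)\succeq\Big[\frac{4s^2}m-CK^2\sqrt n\,(1+a^{-1})\big(\rho+|\Delta(\beta)|\big)\Big]I.\tag{9}$$

*The set $\mathcal E$.* Let $\tilde P$ be the orthogonal projection onto the range of $\tilde J$. Choose $C_1$, independent of $C_0$, so that each of $s|\tilde\beta-\beta^*|$, $|\Delta(\hat\beta)|$ and $|\tilde Pe|$ is at most $C_1\rho$. Set $C_2=2C_1+1$.

Define the remainder $r(\beta)=\mu(\beta)-\mu(\tilde\beta)-\tilde J(\beta-\tilde\beta)$. Taylor's theorem gives $|r_i(\beta)|\le\sum_j(x_{ij}^\top(\beta-\tilde\beta))^2$, and hence $|r(\beta)|\le K\Lambda|\beta-\tilde\beta|^2$. Since $\Lambda\le m\sqrt n$, condition (8) with large $C_0$ gives

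$$|r(\beta)|\le\rho\qquad\text{whenever }|\beta-\tilde\beta|\le3C_2\rho/s.\tag{10}$$

The definition of $\beta^+$ gives

$$\tilde J(\beta-\beta^+)=\tilde P\big(\Delta(\beta)-e-r(\beta)\big).$$

By (7), both $\beta^*$ and every $\hat\beta$ are within $2C_1\rho/s$ of $\tilde\beta$. This identity and (10) show that they all lie in $\mathcal E$.

Conversely, let $\beta\in\mathcal E$. Then $|\tilde J(\beta-\beta^*)|\le2C_2\rho$, so $|\beta-\tilde\beta|\le3C_2\rho/s$. By (10),

$$|\Delta(\beta)|=|\tilde J(\beta-\beta^*)+r(\beta)-r(\beta^*)|\le(2C_2+2)\rho.$$

Substituting this in (9) and using (8), we get $-\nabla^2\ell\succeq(s^2/m)I$ throughout $\mathcal E$.

Thus $\mathcal E$ is convex, contains every global maximizer, and $\ell$ is strongly concave on it. The maximizer is therefore unique. Lemma 8(a) gives $\|\nabla^2\ell\|\le CNK^2$, so projected gradient ascent reaches accuracy $\varepsilon$ in $O(K^2ma^{-2}\log(2+R/\varepsilon))$ iterations. Steps 1 and 2 use $(M+1)T$ iterations, so the total running time is polynomial. ■

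### B.4. Local Maxima and Statistical Results

**Proof of Proposition 5** Define

$$g(b)=q\sigma(2b)+(1-q)\sigma(-b)-\tfrac12=\tfrac12\big[q\tanh b-(1-q)\tanh(b/2)\big],$$

and choose $q\in(0,1)$ so that $g(1)=0$. The ratio $\tanh b/\tanh(b/2)=2/(1+\tanh^2(b/2))$ is strictly decreasing in $|b|$. Hence the zeros of $g$ are exactly $0$ and $\pm1$.

Assign $n/d$ precincts to each coordinate. In a precinct $i$ assigned to coordinate $l$, only covariate $l$ is nonzero. It equals $2$ with probability $q_i$ and $-1$ otherwise. The $q_i$ are arbitrary numbers within a small constant $\epsilon_0$ of $q$. The stated bounds on $R$ and $K_0$ hold, and $\ell$ is a sum of $d$ functions of one coordinate each.

For such a precinct, let $F_i(b)=\mathbb E[\ell_i(\beta_l^*,Y_i)-\ell_i(b,Y_i)]$ and $\Delta_i=\mu_i(b)-\mu_i(\beta_l^*)$. Then $|\mathbb E\Delta_i-mg(b)|\le2\epsilon_0m$ and $\operatorname{Var}\Delta_i\le m$.

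At $b\in\{\pm\frac12,\pm\frac32\}$, Lemma 8(c) and Jensen's inequality give $F_i(b)\ge cm$, provided $\epsilon_0$ is small.

At $b\in\{0,\pm1\}$, consider $y\mapsto\ell_i(\beta_l^*,y)-\ell_i(b,y)$. It is $C$-Lipschitz by Lemma 8(a). Its expectation under $b$ is nonpositive by Lemma 8(c). Lemma 8(d) therefore gives $F_i(b)\le C(\epsilon_0m+\sqrt m)$.

For small $\epsilon_0$ and large $m$, the second bound is strictly below the first. By the law of large numbers, with probability tending to one each coordinate function is larger at all of $0,\pm1$ than at any of $\pm\frac12,\pm\frac32$. It then has a local maximum inside each of the three intervals between the latter points. Their combinations give $3^d$ local maxima. Each coordinate function is nondecreasing along gradient flow, so the flow from zero cannot reach $\pm\frac12$ in any coordinate. ■

**Proof of Theorem 6** Use coordinates with $\Sigma=I$, and fix $\beta\in\mathcal C$. Let

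$$g(x)=\sigma(x^\top\beta)-\sigma(x^\top\beta^*),\qquad Z_i=\frac1{m_i}\Big(\sum_jg(x_{ij})\Big)^2.$$

Condition on $P_i$. Then $\mathbb EZ_i=\operatorname{Var}g+m_i(\mathbb Eg)^2\ge\mathbb Eg^2$. Since $|g|\le1$, expanding the fourth moment gives $\mathbb EZ_i^2\le C((\mathbb EZ_i)^2+\mathbb EZ_i)$. If $\mathbb EZ_i>0$, Cauchy–Schwarz gives

$$\mathbb E\frac{Z_i}{1+Z_i}\ge\frac{(\mathbb EZ_i)^2}{\mathbb EZ_i+\mathbb EZ_i^2}\ge c\min(1,\mathbb EZ_i)\ge c\,\mathbb Eg^2.$$

It follows that $\mathbb Ee^{-cZ_i}\le1-c'\,\mathbb Eg(x_{i1})^2$, which also holds trivially if $\mathbb EZ_i=0$. This inequality is preserved when we average over $P_i$.

Now $\sum_i\mathbb Eg(x_{i1})^2\ge\sigma'(R)^2(N/m)|\beta-\beta^*|^2$. Lemma 8(c), independence of precincts and Markov's inequality give

$$\mathbb P\big(\ell(\beta)\ge\ell(\beta^*)-1\big)\le\exp\big(1-c(N/m)|\beta-\beta^*|^2\big).$$

Since $\ell$ is $CNK_0$-Lipschitz, a union bound over a net of mesh $c/(NK_0)$ completes the proof. ■

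### B.5. The Statistical Query Lower Bound

We construct precincts whose expected totals contain parities of the coefficients at every scale. These parities mask the sampling fluctuations used in (5). In this subsection, constants may depend on $\alpha$ and $A$. We write $\chi_I(\beta)=\prod_{l\in I}\beta_l$.

**Proof of Theorem 7** *Construction.* Choose an odd $k\ge3$ with $k\alpha>A+1$. For $z$ uniform on $\{\pm1\}^k$, let

$$\kappa=\mathbb E\Big[z_1\cdots z_k\,\sigma\Big(t_0\sum_lz_l\Big)\Big]=\sigma^{(k)}(0)\,t_0^k+O(t_0^{k+1}).$$

Odd derivatives of $\sigma$ at zero do not vanish, so we can fix $t_0\in(0,1/k]$ with $\kappa\ne0$.

Put $\lambda=\lceil\log_2m\rceil$ and $B=\lambda^5$. Assign weights $\theta_1,\dots,\theta_B$ so that each of $1,2^{-1},\dots,2^{1-\lambda}$ occurs $\lambda^4$ times.

Each precinct draws uniformly random disjoint $k$-sets $S_1,\dots,S_B\subseteq[d]$, called blocks, and independent uniform signs $\xi_b$. Each voter picks a uniform block $b$ and has covariate $t_0z$. The vector $z$ vanishes outside $S_b$, and takes each value in $\{\pm1\}^{S_b}$ with probability

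$$2^{-k}\big(1+\xi_b\theta_b\chi_{S_b}(z)\big).$$

Then logits are bounded by one, $\Sigma=t_0^2(k/d)I$, and $K_0^2=d$.

Let $D$ consist of the blocks, signs and covariates. We allow queries to depend on all of $(D,Y)$, which only helps the algorithm. Let $\mathbb P_\beta$ be the law of $(D,Y)$, and let $\mathbb Q$ be its average over uniform $\beta\in\{\pm1\}^d$.

*Fourier expansion.* Put $\psi_I=\mathbb E[\chi_I(\beta)\mid D,Y]$. By Bayes' rule,

$$\frac{d\mathbb P_\beta}{d\mathbb Q}=\sum_{I\subseteq[d]}\chi_I(\beta)\,\psi_I.$$

For a sign vector $v$, multiply all covariates coordinatewise by $v$, and multiply each $\xi_b$ by $\chi_{S_b}(v)$. This preserves $\mathbb Q$ and multiplies $\psi_I$ by $\chi_I(v)$. Hence the $\psi_I$ are orthogonal in $L^2(\mathbb Q)$.

Also, $|\psi_I|\le1$, and $\psi_I=0$ unless $I\subseteq\bigcup_bS_b$. Therefore

$$\|\psi_I\|^2\le(kB/d)^k\qquad\text{for }|I|\ge k.\tag{11}$$

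We will show that

$$\sum_{0<|I|<k}\|\psi_I\|^2\le\lambda^C/m.\tag{12}$$

*Block totals.* Write the total vote of the voters in block $b$ as

$$Y_b=\frac mB\Big(\frac12+\kappa\xi_b\theta_b\chi_{S_b}(\beta)\Big)+E_b.\tag{13}$$

The first term is its expectation given the blocks, the signs and $\beta$. Call $D$ *good* if every block has at most $2m/B$ voters and $|\mathbb E[E_b\mid D,\beta]|\le C\sqrt{m\lambda/B}$ for all $b$ and $\beta$. Only $2^k$ values of $\beta$ matter for each block. By Bernstein's inequality, $D$ is good with probability at least $1-1/m$. For good $D$,

$$\mathbb E[E_b^2\mid D,\beta]\le Cm/\lambda^4.\tag{14}$$

Fix a good $D$ and a set $I\subseteq\bigcup_bS_b$ with $0<|I|<k$. Split $Y=Y'+Y''$, where $Y'$ comes from the fewer than $k$ blocks that meet $I$. Given $D$, the block totals are independent, and $Y''$ is independent of $(Y',\chi_I(\beta))$. Let $f$ be the probability mass function of $Y''$, and let $\hat f$ be its characteristic function.

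*Smoothness of $f$.* At least $m/2$ voters contribute to $Y''$, so $|\hat f(\omega)|\le e^{-cm\omega^2}$ on $[-\pi,\pi]$. This is at most $e^{-c\lambda^2}$ when $|\omega|\ge\lambda/\sqrt m$.

Now let $\omega_0=2B/(|\kappa|m)$ and suppose $\omega_0\le|\omega|\le\lambda/\sqrt m$. One of the weights $\theta$ satisfies $|\omega\kappa|\theta m/B\in[1,2]$. By (13) and (14), each block of that weight has

$$|\mathbb E[e^{\mathrm i\omega Y_b}\mid D]|\le\cos1+C/\lambda\le3/4.$$

At least $\lambda^4-k$ such blocks contribute to $Y''$. Hence $|\hat f(\omega)|\le e^{-c\lambda^2}$ whenever $\omega_0\le|\omega|\le\pi$. By Fourier inversion, all second differences of $f$ are bounded in absolute value by $M_2=C\omega_0^3$.

Suppose $g=f(y+1)-f(y)>0$, and take $j=\lceil g/M_2\rceil$. Then

$$0\le f(y+1-j)\le f(y+1)-jg+M_2\,j(j-1)/2,$$

so $f(y+1)\ge g^2/(2M_2)$. It follows that $(\sqrt{f(y+1)}-\sqrt{f(y)})^2\le2M_2$. The case $g<0$ is symmetric.

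Write $\mathsf h^2(f_1,f_2)=\sum_y(\sqrt{f_1(y)}-\sqrt{f_2(y)})^2$. Since $f$ is supported on $\{0,\dots,m\}$, the triangle inequality gives, for every integer $j$,

$$\mathsf h^2\big(f,f(\cdot-j)\big)\le2(m+2)M_2\,j^2\le\lambda^Cj^2/m^2.\tag{15}$$

*Proof of (12).* Let $f_\pm$ be the law of $Y$ given $D$ and $\chi_I(\beta)=\pm1$. Since $I$ is not a union of blocks, the block parities remain independent and uniform under either condition. Couple the two conditional laws of $Y'$ by giving them the same parities. By (13) and (14), the coupled values differ by at most $Cm$ in mean square.

Joint convexity of $\mathsf h^2$ and (15) now give $\mathsf h^2(f_+,f_-)\le\lambda^C/m$. Consequently

$$\mathbb E[\psi_I^2\mid D]=\frac12\sum_y\frac{(f_+(y)-f_-(y))^2}{f_+(y)+f_-(y)}\le\mathsf h^2(f_+,f_-)\le\lambda^C/m.$$

For each $D$, at most $(kB)^k$ sets $I$ contribute to (12). Bad $D$ has probability at most $1/m$, so (12) follows.

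*Answering queries.* Fix a query $\phi$. Put $p_\beta=\mathbb E_{\mathbb P_\beta}\phi$, $p_0=\mathbb E_{\mathbb Q}\phi$ and $v_0=p_0(1-p_0)\ge\operatorname{Var}_{\mathbb Q}\phi$. Then

$$p_\beta-p_0=\sum_{I\ne\emptyset}\chi_I(\beta)\,\langle\phi-p_0,\psi_I\rangle.$$

By orthogonality and (12), the terms with $|I|<k$ contribute at most $\sqrt{v_0\lambda^C/m}$ in absolute value, for every $\beta$. By Bessel's inequality and (11), the remaining sum has mean square at most $v_0(kB/d)^k$ over $\beta$. It exceeds $\sqrt{v_0/m}$ in absolute value with probability at most $m(kB/d)^k=o(m^{-A})$.

Outside this event, with $\zeta=\lambda^C/m$,

$$|p_\beta-p_0|^2\le\zeta v_0\le\zeta\big(p_\beta(1-p_\beta)+|p_\beta-p_0|\big).$$

Thus $|p_\beta-p_0|\le\max\{2\zeta,\sqrt{2\zeta p_\beta(1-p_\beta)}\}$. For large $m$, this makes $p_0$ a valid answer for $\mathrm{VSTAT}(m^{1-\alpha})$.

Let the oracle answer $p_0$ whenever it is valid. Fix the algorithm's random bits, and consider its run on the answers $p_0$. This run has a fixed list of at most $m^A$ queries and a fixed output. By a union bound, it is the actual run with probability $1-o(1)$ over $\beta^*$.

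A fixed vector is within $\sqrt d/2$ of $\beta^*$ only if their signs disagree in at most $d/4$ coordinates. This has probability at most $e^{-d/8}=o(1)$. ■
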